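# Self-Distillation and the Tightness of Rate-Distortion Bounds for Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeon, Zhu, and Van Roy bracket the sample complexity of Bayesian learning between two expressions in a rate-distortion function. The expressions agree if the error tolerance may change by a factor of two, but at a fixed tolerance they can be arbitrarily far apart. We ask which one is right, and we show that it is the upper bound. Take any environment with finite initial error, and draw the tolerance uniformly below any given level. The ratio of the upper bound to the true sample complexity then has geometric mean at most $8$, and it exceeds $L$ with probability at most $51/L$. The constant $8$ cannot be lowered below $e$, the order $1/L$ is optimal, and no bound based on the rate-distortion function can be tight at every tolerance. The proof compresses the environment by self-distillation, replacing the training set with synthetic examples from the trained predictor. As consequences, we determine the sample complexity of power-law environments up to constants that do not depend on the exponent, and we obtain a prior-free converse to the usual regret bound for Bayesian mixtures.

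## 1 Introduction

It is often said that learning is compression. Read literally, the slogan promises an exchange rate: if we know how many nats it takes to describe a data generating process to each accuracy, we should know how many samples it takes to learn it. Jeon, Zhu, and Van Roy (2022) come close to supplying one. They attach a rate-distortion function $\mathbb H_\epsilon$ to an arbitrary random environment. They then show that the number $T_\epsilon$ of samples an optimal agent needs to reach average error $\epsilon$ satisfies

$$
\frac{\mathbb H_\epsilon}{\epsilon}\ \le\ T_\epsilon\ \le\ \lceil \overline T_\epsilon\rceil,
\qquad
\overline T_\epsilon:=\inf_{0<\delta\le\epsilon}\frac{\mathbb H_{\epsilon-\delta}}{\delta}.
\tag{1}
$$

The ratio of the two sides is unbounded. Where between them does the sample complexity lie?

In one sense the bracket is already tight, since $\overline T_{2\epsilon}\le \mathbb H_\epsilon/\epsilon$. However, a factor of two in error can be expensive. If error decays like $T^{-\alpha}$, halving it takes $2^{1/\alpha}$ times as much data. Even when the whole rate-distortion function is known, the two sides of (1) then differ by a factor of order $1/\alpha$. Small exponents are common. In nonparametric regression $1/\alpha$ grows linearly with the input dimension, and exponents near $0.1$ have been fitted to language models (Kaplan et al., 2020).

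Earlier work does not close this gap. The link between Bayesian error and information goes back to Clarke and Barron (1990) and Haussler et al. (1994), and it is developed further by Xu and Raginsky (2022) and Jeon and Van Roy (2024). Haussler and Opper (1997) and Yang and Barron (1999) obtain rates from metric entropy, under regularity conditions and up to factors in the error. Nokleby et al. (2016) and Hafez-Kolahi et al. (2021) derive lower bounds from rate-distortion functions. The latter also ask whether iid samples encode the unknown parameter efficiently, and they obtain matching orders for smooth parametric models. Recent work characterizes Gaussian and Bernoulli processes by rate-distortion integrals (Liu, 2025, 2026; Liu and Zadik, 2026), using metric structure that a general environment lacks. We know of no result that determines sample complexity within an absolute constant, at an unchanged tolerance, for arbitrary environments.

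To bound sample complexity from below, one must turn a good learner into a short description of the environment. The lower bound in (1) uses the training set itself as the description. This is wasteful when learning is slow, because most of what the training set reveals is of little use for prediction. We instead train a predictor, discard the training set, and keep synthetic examples labeled by the predictor. These predict almost as well as the real examples while carrying roughly an $\alpha$ fraction of their information.

Several ingredients are borrowed. Training on a model's own labels is distillation (Buciluă et al., 2006; Hinton et al., 2015). Adjoining conditionally independent copies of a variable is the device behind the information inequality of Zhang and Yeung (1998). Our rate bound uses the dual total correlation of Han (1978), which Austin (2020) used to decompose measures into mixtures of near-products. Austin conditions on some of the observed coordinates, whereas our description must be useful for predicting fresh data.

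Our main result is that **for every environment and at every scale, the upper bound in (1) is tight within a factor of $8$ in geometric mean over tolerances**. Moreover, **the fraction of tolerances at which it is loose by a factor $L$ is $O(1/L)$, and this order is optimal**. It follows that **in every power-law environment, the sample complexity is within absolute constants of $\mathbb H_\epsilon/(\alpha\epsilon)$ for all small $\epsilon$**. We also show that the slope of the rate-distortion function governs the final error, and we extend the regret bound to arbitrary agents without a prior.

## 2 Prediction, Regret, and Sample Complexity

We work in the setting of Jeon et al. (2022). Information is measured in nats.

### 2.1 Environment

An environment $\mathcal E$ is a random conditional distribution $\mathcal E(\cdot\mid x)$ of an output given an input. Inputs and outputs take values in standard Borel spaces. The inputs $X_0,X_1,\dots$ are iid and independent of $\mathcal E$. Given $\mathcal E$, the pairs $S_t=(X_{t-1},Y_t)$ are iid, with $Y_t$ drawn from $\mathcal E(\cdot\mid X_{t-1})$. We write $S=(X,Y)$ for a fresh pair, and we enlarge the probability space when needed.

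### 2.2 Error

The error of a prediction is its KL-divergence from the true output distribution. The posterior predictive minimizes expected error, and after $t$ pairs its expected error is

$$\gamma_t:=\mathbb I(\mathcal E;S_{t+1}\mid S_{1:t}).$$

Our only assumption is that $0<\gamma_0<\infty$. Finiteness holds whenever the output space is finite. It also holds for regression with Gaussian noise and a square-integrable signal, which includes the deep ReLU environments of Jeon et al. (2022).

**Lemma 1 (information between data pairs)** *For all disjoint finite index sets $J,K$ and all $i\notin J\cup K$,*
$$\mathbb I(S_i;S_K\mid S_J)=\gamma_{|J|}-\gamma_{|J|+|K|}.$$

**Proof** We have
$$
\gamma_{|J|}\overset{(a)}{=}\mathbb I(S_i;\mathcal E,S_K\mid S_J)\overset{(b)}{=}\mathbb I(S_i;S_K\mid S_J)+\gamma_{|J|+|K|},
$$
where $(a)$ holds because the pairs are iid given $\mathcal E$, and $(b)$ is the chain rule. ∎

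In particular, $\gamma_t$ is nonincreasing.

### 2.3 Regret and Sample Complexity

The regret and the sample complexity are

$$
\mathcal R(T):=\sum_{t=0}^{T-1}\gamma_t=\mathbb I(\mathcal E;S_{1:T}),
\qquad
T_\epsilon:=\min\{T\in\mathbb Z_{++}:\mathcal R(T)\le\epsilon T\}.
$$

We extend $\mathcal R$ to a concave function on $[0,\infty)$ by linear interpolation. Derivatives of concave and convex functions are taken from the right.

## 3 The Rate-Distortion Function

A *proxy* is a random variable $U$ that is independent of the data given $\mathcal E$. Its *rate* is $\mathbb I(\mathcal E;U)$. Its *distortion* is the expected error of the best prediction based on it, namely

$$\mathbb I(\mathcal E;Y\mid U,X)=\mathbb I(\mathcal E;S\mid U)=\gamma_0-\mathbb I(U;S).$$

The rate-distortion function $\mathbb H_\epsilon$ is the infimum of the rate over proxies with distortion at most $\epsilon$. It is the information bottleneck curve of Tishby et al. (2000) for the pair $(\mathcal E,S)$. For $x\ge0$, let

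$$
\Phi(x):=\inf_{\epsilon\ge0}\,(\mathbb H_\epsilon+\epsilon x)=\inf_U\big(\mathbb I(\mathcal E;U)+x\,\mathbb I(\mathcal E;S\mid U)\big).
$$

We will use the regret upper bound of Jeon et al. (2022), which states that

$$\mathcal R(T)\le\Phi(T)\qquad\text{for all }T\in\mathbb Z_+.\tag{2}$$

**Lemma 2 (shape of the upper bound)** *The function $\epsilon\mapsto\mathbb H_\epsilon$ is finite and convex on $(0,\infty)$. Let $s_\epsilon:=-\frac{d}{d\epsilon}\mathbb H_\epsilon$. Then, for all $x>0$,*
$$\mathcal R(x)\le\Phi(x)=\int_0^{\gamma_0}\min\{x,s_\epsilon\}\,d\epsilon .$$
*The ratio $\Phi(x)/x$ is continuous and nonincreasing, equals $\gamma_0$ for $x\le1$, and tends to $0$. For $0<\epsilon<\gamma_0$, it is less than $\epsilon$ exactly when $x>\overline T_\epsilon$.*

**Proof** The information $\gamma_0=\mathbb I(\mathcal E;S)$ is the supremum of $\mathbb I(U;S)$ over finite quantizations $U$ of $\mathcal E$. Hence $\mathbb H_\epsilon<\infty$ for $\epsilon>0$. Convexity follows by choosing between two proxies with an independent coin and including the coin in the proxy.

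Since $\mathbb H_{\gamma_0}=0$, we have $\mathbb H_\epsilon+\epsilon x=\int_\epsilon^{\gamma_0}s_v\,dv+\int_0^\epsilon x\,dv$ for $0<\epsilon\le\gamma_0$. As $s$ is nonincreasing, taking the infimum gives the formula for $\Phi$. The formula shows that $\Phi$ is concave and that $\Phi(x)/x$ is continuous, nonincreasing, at most $\gamma_0$, and tends to $0$. By concavity, (2) extends to real arguments. This forces $\Phi(x)=\gamma_0x$ for $x\le1$.

Finally, $\Phi(x)<\epsilon x$ holds exactly when $\mathbb H_{\epsilon-\delta}<\delta x$ for some $\delta\in(0,\epsilon]$. ∎

Thus $T_\epsilon$ and $\overline T_\epsilon$ are, up to rounding, the points at which $\mathcal R(x)/x$ and $\Phi(x)/x$ cross the level $\epsilon$. Our question concerns the horizontal distance between these curves when $x$ is drawn on a logarithmic axis.

## 4 Self-Distillation

Fix $k\in\mathbb Z_+$. Let $D=(D_1,\dots,D_k)$ be a private training set, drawn from $\mathcal E$ independently of the data. Given $D$, let $V_1,V_2,\dots$ be iid with law $\mathbb P(S\in\cdot\mid D)$, independently of $\mathcal E$ and the data. Each $V_j$ is a new input together with a label sampled from the predictor trained on $D$. The predictor is not updated between draws.

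The synthetic data set $V_{1:j}$ is a proxy. We will describe its rate and distortion through

$$r_j:=\mathbb I(D;V_{1:j}),\qquad A_k:=\mathcal R(k)-k\gamma_{k-1},\qquad B_k:=k(\gamma_{k-1}-\gamma_k),$$

with $r_0=A_0=B_0=0$. Both $A_k$ and $B_k$ are nonnegative, and $A_k$ is the dual total correlation of $D$.

### 4.1 Rate and Distortion of Synthetic Data

**Lemma 3 (rate of synthetic data)** *For all $j,k\in\mathbb Z_+$,*
$$\mathbb I(\mathcal E;V_{1:j})\le r_j\le A_k+jB_k.$$

**Proof** The first inequality is data processing. The second is trivial for $k=0$. For $k\ge1$, write $D_{-i}$ for the training set without $D_i$. Then

$$
\begin{aligned}
r_j&\overset{(a)}{=}\sum_{i=1}^k\mathbb I(D_i;V_{1:j}\mid D_{1:i-1})\\
&\le\sum_{i=1}^k\mathbb I(D_i;D_{i+1:k},V_{1:j}\mid D_{1:i-1})\\
&\overset{(b)}{=}\sum_{i=1}^k\Big(\mathbb I(D_i;D_{i+1:k}\mid D_{1:i-1})+\mathbb I(D_i;V_{1:j}\mid D_{-i})\Big)\\
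&\overset{(c)}{\le}\sum_{i=1}^k\Big(\mathbb I(D_i;D_{i+1:k}\mid D_{1:i-1})+j\,\mathbb I(D_i;V_1\mid D_{-i})\Big)\\
&\overset{(d)}{=}\sum_{i=1}^k\Big(\gamma_{i-1}-\gamma_{k-1}+j(\gamma_{k-1}-\gamma_k)\Big)\\
&=A_k+jB_k,
\end{aligned}
$$

where $(a)$ and $(b)$ are the chain rule, $(c)$ holds because the synthetic pairs are iid given $D$, and $(d)$ follows from Lemma 1 because $(D,V_1)$ has the law of $S_{1:k+1}$. ∎

**Lemma 4 (distortion of synthetic data)** *For all $j,k\in\mathbb Z_+$,*
$$\mathbb I(\mathcal E;S\mid V_{1:j})=\gamma_k+r_{j+1}-r_j.$$

**Proof** We have

$$
\begin{aligned}
\mathbb I(\mathcal E;S\mid V_{1:j})
&\overset{(a)}{=}\mathbb I(\mathcal E,D;S\mid V_{1:j})\\
&=\mathbb I(\mathcal E;S\mid D,V_{1:j})+\mathbb I(D;S\mid V_{1:j})\\
&\overset{(b)}{=}\gamma_k+\mathbb I(D;V_{j+1}\mid V_{1:j})\\
&=\gamma_k+r_{j+1}-r_j,
\end{aligned}
$$

where $(a)$ follows from $S\perp(D,V_{1:j})\mid\mathcal E$. Step $(b)$ follows from $V_{1:j}\perp(\mathcal E,S)\mid D$, which also implies that $(D,V_{1:j},S)$ has the law of $(D,V_{1:j},V_{j+1})$. ∎

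The point of these lemmas is that $A_k$ and $B_k$ depend only on *differences* of errors. The real training set has rate $\mathcal R(k)\ge k\gamma_k$, however flat the learning curve is.

For illustration, take $\gamma_t=(t+1)^{-\alpha}$ with $\alpha$ small and $k$ large. Then $A_k\approx\alpha k\gamma_k$ and $B_k\approx\alpha\gamma_k$. Some $j<k$ satisfies $r_{j+1}-r_j\le r_k/k$. The corresponding proxy has rate at most about $2\alpha\mathcal R(k)$ and distortion at most about $(1+2\alpha)\gamma_k$. It therefore predicts as well as a constant fraction of the training set, at a far smaller rate.

### 4.2 The Distillation Bound

We now optimize over the size of the synthetic data set. The recursion is the one used by Nemhauser et al. (1978) to analyze greedy submodular maximization.

Let $N_x$ denote a Poisson variable with mean $x$. For any sequence $g$ of at most linear growth,

$$
\frac{d}{dx}\mathbb E[g(N_x)]=\mathbb E[g(N_x+1)-g(N_x)],
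\qquad
\mathbb E[N_x\,g(N_x-1)]=x\,\mathbb E[g(N_x)].
\tag{3}
$$

**Theorem 5 (distillation bound)** *For all $k\in\mathbb Z_+$ and $\beta,y>0$,*
$$\Phi(\beta)\le\beta\gamma_k+\frac{A_k+y\beta B_k}{1-e^{-y}}.$$

**Proof** Let $\Gamma=\Phi(\beta)-\beta\gamma_k$. Using $V_{1:j}$ as the proxy, Lemmas 3 and 4 give $\Gamma\le r_j+\beta(r_{j+1}-r_j)$ for every $j$. By (3), the function $\bar r(m)=\mathbb E[r_{N_m}]$ therefore satisfies

$$\bar r+\beta\bar r'\ge\Gamma,\qquad \bar r(0)=0.$$

Multiplying by $e^{m/\beta}$ and integrating over $[0,y\beta]$ gives $\bar r(y\beta)\ge(1-e^{-y})\Gamma$. By Lemma 3, $\bar r(y\beta)\le A_k+y\beta B_k$. ∎

## 5 General Regret and Sample Complexity Bounds

### 5.1 A Differential Inequality

We smooth the regret by setting $\bar{\mathcal R}(x):=\mathbb E[\mathcal R(N_x)]$. In logarithmic time $\tau=\ln x$, the two curves to be compared are

$$u(\tau):=\frac{\bar{\mathcal R}(e^\tau)}{e^\tau},\qquad f(\tau):=\frac{\Phi(e^\tau)}{e^\tau}.$$

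Jensen's inequality and Lemma 2 give

$$u(\tau)\le e^{-\tau}\mathcal R(e^\tau)\le f(\tau).\tag{4}$$

By (3), $\bar{\mathcal R}$ is smooth and concave, and $u+u'=\mathbb E[\gamma_{N_x}]\in[0,\gamma_0]$. Hence $u$ is nonincreasing, has limits $\gamma_0$ at $-\infty$ and $0$ at $+\infty$, and has a bounded derivative.

**Lemma 6 (curvature controls the gap)** *For all $\tau\in\mathbb R$ and $w>0$,*

$$f(\tau+\ln2)\le u(\tau)-(\ln4)\big(u'(\tau)+u''(\tau)\big),\tag{5}$$

$$f(\tau-2\ln w)\le u(\tau)-(2w+w^2)\,u'(\tau)-(1+w)\,u''(\tau).\tag{6}$$

**Proof** Let $x=e^\tau$. By (3),

$$
\mathbb E[A_{N_x}]=\bar{\mathcal R}(x)-x\bar{\mathcal R}'(x)=-xu',
\qquad
\mathbb E[B_{N_x}]=-x\bar{\mathcal R}''(x)=-(u'+u'').
$$

Apply Theorem 5 with $\beta=cx$ and average over $k=N_x$. Since $A_k,B_k\ge0$, every $\kappa\ge1/(1-e^{-y})$ satisfies

$$f(\tau+\ln c)\le u+u'-\frac{\kappa}{c}\,u'-\kappa y\,(u'+u'').$$

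For (5), take $c=2$, $y=\ln2$, and $\kappa=2$. For (6), take $c=w^{-2}$, $y=w$, and $\kappa=1+1/w$, which is allowed because $e^{-w}\le1/(1+w)$. ∎

### 5.2 Bounding Regret

Let $a\approx2.06$ and $b\approx0.67$ be the positive numbers with $a-b=ab=\ln4$. Let $\xi_1,\xi_2$ be independent exponential variables with mean one, and define

$$Z:=2\exp(a\xi_1-b\xi_2).$$

The law of $Z$ does not depend on the environment, and $\mathbb E[\ln Z]=\ln8$.

**Theorem 7 (regret bounds with a common tolerance)** *For all $T>0$,*
$$\mathbb E\left[\frac{\Phi(ZT)}{ZT}\right]\le u(\ln T)\le\frac{\mathcal R(T)}{T}\le\frac{\Phi(T)}{T}.$$

**Proof** By (4), only the first inequality needs proof. The function $v=u+bu'$ is bounded, and (5) states that $v(\tau)-av'(\tau)\ge f(\tau+\ln2)$. Therefore,

$$
u(\tau)\overset{(a)}{=}\mathbb E[v(\tau-b\xi_2)]\overset{(b)}{\ge}\mathbb E[f(\tau-b\xi_2+a\xi_1+\ln2)]=\mathbb E[f(\tau+\ln Z)].
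$$

Here $(a)$ follows by integrating $(e^{\tau/b}u)'=b^{-1}e^{\tau/b}v$ from $-\infty$, and $(b)$ follows by integrating $-(e^{-\tau/a}v)'\ge a^{-1}e^{-\tau/a}f(\tau+\ln2)$ up to $+\infty$. The boundary terms vanish because $u$ and $v$ are bounded. ∎

The outer bounds are the same function evaluated at two sample sizes, and no factor multiplies the error. Our next result shows that whatever gap remains closes in proportion to the ratio of the sample sizes. We write $z_+=\max\{z,0\}$.

**Lemma 8 (the gap closes linearly)** *For all $\tau_0\in\mathbb R$, $\ell\ge0$, and $h\le f(\tau_0)$,*
$$\big(h-u(\tau_0-\ell)\big)_+\le9e^{-\ell}\big(h-u(\tau_0)\big)_+.$$

**Proof** For $\tau\le\tau_0$, let $w=e^{(\tau-\tau_0)/2}\in(0,1]$ and define the operator

$$\mathcal Lg:=g-(2w+w^2)g'-(1+w)g'',$$

with derivatives taken in $\tau$. By (6), $\mathcal Lu\ge f(\tau_0)\ge h$. Let $\psi=w^2/(1+2w)^2$. Since $w'=w/2$,

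$$
\psi'=\frac{\psi}{1+2w},\qquad
\psi''=\frac{(1-w)\psi}{(1+2w)^2},\qquad
\mathcal L\psi=\frac{2w(1-w^2)\psi}{(1+2w)^2}\ge0.
$$

Hence $g:=h-u-9(h-u(\tau_0))_+\,\psi$ satisfies $\mathcal Lg\le0$.

We have $g(\tau_0)\le0$ because $\psi(\tau_0)=1/9$, and $g$ tends to $h-\gamma_0\le0$ at $-\infty$. If $g$ were positive anywhere, it would have a positive interior maximum. There $g'=0$ and $g''\le0$, so $\mathcal Lg>0$, which is a contradiction. Thus $g\le0$, and the result follows from $\psi(\tau_0-\ell)\le e^{-\ell}$. ∎

### 5.3 Bounding Sample Complexity

We measure the looseness of the upper bound in (1) by

$$\rho_\epsilon:=\max\{1,\ \overline T_\epsilon/T_\epsilon\}.$$

To pass from vertical to horizontal distances, we compute an area in two ways. Let $F$ and $G$ be nonincreasing functions on $\mathbb R$ with limits $\gamma_0$ and $0$, and write $F^{-1}(\epsilon)=\sup\{\tau:F(\tau)>\epsilon\}$. For $\ell\ge0$ and $0<\epsilon_0\le\gamma_0$,

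$$
\int_0^{\epsilon_0}\big(F^{-1}(\epsilon)-G^{-1}(\epsilon)-\ell\big)_+\,d\epsilon
=\int_{\mathbb R}\big(\min\{F(\tau+\ell),\epsilon_0\}-G(\tau)\big)_+\,d\tau,
\tag{7}
$$

because both sides equal the area of $\{(\tau,\epsilon):G(\tau)\le\epsilon<\min\{F(\tau+\ell),\epsilon_0\}\}$.

**Theorem 9 (the upper bound is the sample complexity)** *For every environment and every $\epsilon_0\in(0,\gamma_0]$, if $\epsilon$ is uniform on $(0,\epsilon_0)$, then*
$$\mathbb E[\ln\rho_\epsilon]\le\ln8,\qquad\text{and}\qquad\mathbb P(\rho_\epsilon>L)\le\frac{51}{L}\quad\text{for all }L\ge1.$$

**Proof** Let $\Lambda=f^{-1}(\epsilon)-u^{-1}(\epsilon)$, which is nonnegative by (4). Lemma 2 gives $f^{-1}(\epsilon)=\ln\overline T_\epsilon$ for all but countably many $\epsilon$, and (4) gives $u^{-1}(\epsilon)\le\ln T_\epsilon$. Hence $\ln\rho_\epsilon\le\Lambda$ almost surely.

We first bound the mean. With $\tilde f=\min\{f,\epsilon_0\}$,

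$$
\begin{aligned}
\epsilon_0\,\mathbb E[\Lambda]
&\overset{(a)}{=}\int_{\mathbb R}\big(\tilde f(\tau)-\min\{u(\tau),\epsilon_0\}\big)\,d\tau\\
&\overset{(b)}{\le}\int_{\mathbb R}\mathbb E\big[\tilde f(\tau)-\tilde f(\tau+\ln Z)\big]\,d\tau\\
&\overset{(c)}{=}\epsilon_0\,\mathbb E[\ln Z]=\epsilon_0\ln8,
\end{aligned}
\tag{8}
$$

where $(a)$ follows from (7) and $u\le f$, and $(b)$ follows from Theorem 7. For $(c)$, note that $\tilde f$ is monotone with limits $\epsilon_0$ and $0$. The function $\tilde f(\cdot)-\tilde f(\cdot+z)$ therefore has constant sign and integral $\epsilon_0z$. Since $\mathbb E|\ln Z|<\infty$, Fubini's theorem applies.

We next bound the tail. For $\ell\ge0$,

$$
\begin{aligned}
\epsilon_0\,\mathbb E[(\Lambda-\ell)_+]
&\overset{(a)}{=}\int_{\mathbb R}\big(\tilde f(\tau)-u(\tau-\ell)\big)_+\,d\tau\\
&\overset{(b)}{\le}9e^{-\ell}\int_{\mathbb R}\big(\tilde f(\tau)-u(\tau)\big)_+\,d\tau\\
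&\overset{(c)}{\le}9e^{-\ell}\epsilon_0\ln8,
\end{aligned}
$$

where $(a)$ is (7), $(b)$ is Lemma 8 with $h=\tilde f(\tau)$, and $(c)$ follows from (7) and (8). For $L\ge e$, take $\ell=\ln L-1$. Markov's inequality gives $\mathbb P(\Lambda>\ln L)\le9e(\ln8)/L<51/L$. For $L<e$ the claim is trivial. ∎

The constants do not depend on the dimension, the noise, the prior, or $\epsilon_0$. Since $\epsilon_0$ may be arbitrarily small, the theorem describes every stage of learning.

## 6 Bounds for Classical Examples

Our first two examples show that little in Theorem 9 can be improved. The third shows that for power laws, no averaging over tolerances is needed.

### 6.1 Scalar Estimation

Let $\theta\sim\mathcal N(0,1)$ and $Y=\theta+W$, where $W\sim\mathcal N(0,\sigma^2)$ is independent noise. Then $\mathcal R(T)=\frac12\ln(1+T/\sigma^2)$. Jeon et al. (2022) show that $\mathbb H_\epsilon=-\frac12\ln\big(\sigma^2(e^{2\epsilon}-1)\big)$ for $0<\epsilon<\gamma_0$.

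**Theorem 10 (the constant is at least $e$)** *In scalar estimation, if $\epsilon$ is uniform on $(0,\gamma_0)$, then $\liminf_{\sigma\to\infty}\mathbb E[\ln\rho_\epsilon]\ge1$.*

**Proof** Here $s_\epsilon=1/(1-e^{-2\epsilon})$ and $\gamma_0\sim1/(2\sigma^2)$, so $s_{v\gamma_0}/\sigma^2\to1/v$ for $v\in(0,1)$. At $x=\sigma^2z$, Lemma 2 and the formula for $\mathcal R$ give

$$
\frac{\Phi(x)}{\gamma_0x}\to F(z):=\begin{cases}1,&z\le1,\\(1+\ln z)/z,&z>1,\end{cases}
\qquad
\frac{\mathcal R(x)}{\gamma_0x}\to G(z):=\frac{\ln(1+z)}{z}.
$$

Both limits are continuous, and strictly decreasing where they are below $1$. Hence $\rho_{v\gamma_0}\to F^{-1}(v)/G^{-1}(v)$. By Fatou's lemma and (7), the limit inferior is at least

$$
\int_0^1\frac{z-\ln(1+z)}{z^2}\,dz+\int_1^\infty\frac{1-\ln(1+1/z)}{z^2}\,dz=(2\ln2-1)+(2-2\ln2)=1.\qquad∎
$$

### 6.2 Tables and Polynomials

Fix $n\ge2$ and a prime $q>n^2$. In the *table* environment, $\theta$ is a uniformly random function from $\{1,\dots,n\}$ to $\mathbb F_q$. In the *polynomial* environment, which is the secret sharing scheme of Shamir (1979), $\theta$ is a uniformly random polynomial over $\mathbb F_q$ of degree less than $n$. In both, $X$ is uniform on the domain of $\theta$ and $Y=\theta(X)$, so $\gamma_0=\ln q$.

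**Theorem 11 (exceptional tolerances are unavoidable)**

1. *The two environments have the same rate-distortion function. At $\epsilon=(1-\frac1{2n})\gamma_0$, the table has $T_\epsilon=2$ and the polynomial has $T_\epsilon>n$.*
2. *Fix $L\ge1$ and let $\epsilon$ be uniform on $(0,\gamma_0)$. For all large $n$, the table satisfies $\mathbb P(\rho_\epsilon>L)\ge1/(3L)$.*

**Proof** In either environment, the values of $\theta$ at any $n$ distinct inputs $x_1,\dots,x_n$ are independent, are uniform, and determine $\theta$. Hence every proxy satisfies $\mathbb I(\theta;U)\ge\sum_i\mathbb I(\theta(x_i);U)$. Averaging over the inputs gives $\mathbb I(\theta;U)\ge n\,\mathbb I(U;S)$. Equality holds for the proxy that reveals $\theta$ with a fixed probability and otherwise reveals nothing. Thus, for $0<\epsilon<\gamma_0$,

$$\mathbb H_\epsilon=n(\gamma_0-\epsilon),\qquad\overline T_\epsilon=n\gamma_0/\epsilon>n.$$

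For $T\le n$, the regret is $\gamma_0$ times the expected number of distinct inputs. For the table, $\mathcal R(2)/2=(1-\frac1{2n})\gamma_0$. For the polynomial, every $T\le n$ has $\mathcal R(T)/T\ge(1-\frac{T-1}{2q})\gamma_0>(1-\frac1{2n})\gamma_0$. This proves the first claim.

For the second, let $T=\lfloor n/L\rfloor$. Every $\epsilon\in[\mathcal R(T)/T,\gamma_0)$ has $T_\epsilon\le n/L$, and so $\rho_\epsilon>L$. As $n\to\infty$, the probability of this interval satisfies

$$
1-\frac nT\Big(1-\big(1-\tfrac1n\big)^T\Big)\to1-L(1-e^{-1/L})>\frac1{2L}-\frac1{6L^2}\ge\frac1{3L}.\qquad∎
$$

By the first claim, no formula in the rate-distortion function can match $T_\epsilon$ within a constant at every tolerance. By the second, the tail in Theorem 9 has the right order.

### 6.3 Power Laws

We say that an environment has *exponent* $\alpha\in(0,1]$ if $s_\epsilon\sim(C/\epsilon)^{1/\alpha}$ as $\epsilon\to0$, for some $C>0$. By Lemma 2, $\Phi'(x)$ is the length of $\{\epsilon:s_\epsilon>x\}$. Hence $\Phi'(x)\sim Cx^{-\alpha}$ as $x\to\infty$.

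**Corollary 12 (power-law sample complexity)** *If an environment has exponent $\alpha<1$, then $\limsup_{\epsilon\to0}\rho_\epsilon\le8$. Moreover, for all sufficiently small $\epsilon$,*
$$\frac{1}{8\alpha}\cdot\frac{\mathbb H_\epsilon}{\epsilon}\ \le\ T_\epsilon\ \le\ \frac{e}{\alpha}\cdot\frac{\mathbb H_\epsilon}{\epsilon}.$$

**Proof** Integrating $\Phi'$ and $s_\epsilon$ gives

$$
\frac{\Phi(x)}{x}\sim\frac{Cx^{-\alpha}}{1-\alpha},\qquad
\overline T_\epsilon\sim(1-\alpha)^{-1/\alpha}s_\epsilon,\qquad
\frac{\mathbb H_\epsilon}{\epsilon}\sim\frac{\alpha}{1-\alpha}\,s_\epsilon.
$$

It follows that

$$
\liminf_{x\to\infty}\frac{\mathcal R(x)}{\Phi(x)}\overset{(a)}{\ge}\mathbb E[Z^{-\alpha}]\overset{(b)}{\ge}8^{-\alpha},
\tag{9}
$$

where $(a)$ follows from Theorem 7 and Fatou's lemma, and $(b)$ is Jensen's inequality. Inverting the power law gives $T_\epsilon\ge(1-o(1))\overline T_\epsilon/8$, and we also have $T_\epsilon\le\lceil\overline T_\epsilon\rceil$. The second claim follows because $\alpha\epsilon\overline T_\epsilon/\mathbb H_\epsilon$ tends to $(1-\alpha)^{1-1/\alpha}$, which lies in $(1,e)$. ∎

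So the lower bound in (1) falls short by a factor of order $1/\alpha$ in every such environment.

## 7 Final Error and Arbitrary Agents

### 7.1 Final Error

The experiments of Jeon et al. (2022) measure the error at the end of training, rather than its average over time. For an optimal agent, the corresponding sample complexity is

$$t_\epsilon:=\min\{t\in\mathbb Z_+:\gamma_t\le\epsilon\}.$$

This quantity is governed by the slope $s_\epsilon$, which is the marginal number of nats needed per unit of error.

**Theorem 13 (the slope is the final-error sample complexity)** *For every environment, if $\epsilon$ is uniform on $(0,\gamma_0)$, then*
$$0\le\mathbb E\Big[\ln\frac{s_\epsilon}{t_\epsilon}\Big]\le\ln8,\qquad\mathbb E\Big|\ln\frac{s_\epsilon}{t_\epsilon}\Big|\le2+\ln8.$$
*If the environment has an exponent $\alpha\in(0,1]$, then $s_\epsilon/400\le t_\epsilon\le41s_\epsilon$ for all sufficiently small $\epsilon$.*

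**Proof** For $F\in\{\Phi,\mathcal R\}$, concavity gives $F(x)/x\ge F'(x)$, and

$$\int_0^\infty\Big(\frac{F(x)}x-F'(x)\Big)\frac{dx}x=-\int_0^\infty\Big(\frac{F(x)}x\Big)'dx=\gamma_0.$$

For almost every $\epsilon$, the functions $\Phi'$ and $\mathcal R'$ cross the level $\epsilon$ at $s_\epsilon$ and $t_\epsilon$. Both functions lie below $\Phi(x)/x$, so both crossing points are at most $\overline T_\epsilon$. By (7),

$$
\mathbb E\Big[\ln\frac{\overline T_\epsilon}{s_\epsilon}\Big]=1,
\qquad
\mathbb E\Big[\ln\frac{\overline T_\epsilon}{t_\epsilon}\Big]=1+\frac1{\gamma_0}\int_0^\infty\frac{\Phi(x)-\mathcal R(x)}{x^2}\,dx.
$$

By (4) and (8), the last term lies in $[0,\ln8]$. Subtracting the two identities gives the first claim, and adding them gives the second.

Now suppose that the environment has exponent $\alpha$. Let $p(x)=Cx^{-\alpha}$ and $\Delta=\Phi-\mathcal R$. We first show that

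$$\Delta(x)\le(3\alpha+o(1))\,x\,p(x).\tag{10}$$

For $\alpha\le0.3$, this follows from (9), since $(1-8^{-\alpha})/(1-\alpha)\le3\alpha$. For larger $\alpha$, we use $t$ real pairs as a proxy, which in any environment gives

$$\Phi(x)\le\mathcal R(t)+x\gamma_t.\tag{11}$$

Taking $t=\lfloor x\rfloor$ shows that $\Phi(x)\le(x\mathcal R(x))'$. Integrating,

$$\Delta(x)\le\Phi(x)-\frac1x\int_0^x\Phi(z)\,dz=\frac1x\int_0^xz\,\Phi'(z)\,dz\sim\frac{x\,p(x)}{2-\alpha}.$$

This proves (10), because $1/(2-\alpha)\le3\alpha$ on $[0.3,1]$.

By concavity and (10),

$$
\begin{aligned}
\gamma_t&\le\frac{\mathcal R(t)-\mathcal R(t/2)}{t/2}\le\Phi'(t/2)+\frac{\Delta(t/2)}{t/2}\le(1+3\alpha+o(1))\,p(t/2),\\
\gamma_t&\ge\frac{\mathcal R(4t)-\mathcal R(t)}{3t}\ge\Phi'(4t)-\frac{\Delta(4t)}{3t}\ge(1-4\alpha-o(1))\,p(4t).
\end{aligned}
$$

In addition, (11) and (2) give $\gamma_t\ge(\Phi(4t)-\Phi(t))/(4t)\ge\frac34\Phi'(4t)$. Since $1+3\alpha\le e^{3\alpha}$ and $\max\{1-4\alpha,\frac34\}\ge(\frac34)^{16\alpha}$, we obtain

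$$(1-o(1))\,p\big(4(\tfrac43)^{16}\,t\big)\le\gamma_t\le(1+o(1))\,p\big(t/(2e^3)\big).$$

The last claim follows because $4(4/3)^{16}<400$ and $2e^3<41$. ∎

When $\alpha=1$, as in scalar estimation, $T_\epsilon$ carries a factor $\ln(1/\epsilon)$. Theorem 13 shows that this factor is absent from $t_\epsilon$, without any smoothness assumption on the model.

### 7.2 Arbitrary Agents

Because Theorem 7 holds for every prior, it has a dual form in which the environment is not random. Fix an input distribution and finitely many deterministic environments $\mathcal E_1,\dots,\mathcal E_n$. For a probability vector $q$, let $\mathrm{err}_i(q)$ be the expected error of the fixed predictor $\sum_jq_j\mathcal E_j$ in environment $\mathcal E_i$. For a distribution $\mu$ over such vectors, define

$$
\mathcal B_i(\mu,x):=-\frac1x\ln\int e^{-x\,\mathrm{err}_i(q)}\mu(dq)
=\inf_\nu\left(\frac{\mathbf d_{\mathrm{KL}}(\nu\|\mu)}{x}+\int\mathrm{err}_i\,d\nu\right).
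$$

This is the familiar resolvability, or PAC-Bayes, upper bound on the average error of a Bayesian agent with prior $\mu$ over $x$ steps (Barron, 1998; Zhang, 2006). The next result shows that the performance of *every* agent is matched by such a bound, at a random horizon whose geometric mean is eight times the agent's.

**Corollary 14 (converse to the resolvability bound)** *Suppose that an agent attains expected average error $c_i<\infty$ over $T$ steps in environment $\mathcal E_i$, for each $i$. For all $\delta>0$, there are distributions $(\mu_x)_{x>0}$ such that*
$$\mathbb E[\mathcal B_i(\mu_{ZT},ZT)]\le c_i+\delta\qquad\text{for all }i.$$

**Proof** Consider measurable families $(\mu_x)$ that take countably many values. Let $\mathcal V\subset\mathbb R_+^n$ be the set of vectors that dominate $(\mathbb E[\mathcal B_i(\mu_{ZT},ZT)])_i$ for some such family. This set is convex, because $\mathcal B_i$ is convex in $\mu$. It suffices to show that $c$ lies in its closure.

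Let $p$ be a probability vector with positive entries, and draw $\mathcal E$ according to $p$. Then $\gamma_0\le\ln n$. If $\gamma_0=0$, the environments coincide and the claim is trivial, so assume otherwise. Given a proxy $U$, let $\mu$ be the law of the posterior vector $\mathbb P(\mathcal E=\cdot\mid U)$, and let $\nu_i$ be its law given $\mathcal E=\mathcal E_i$. Using $\nu_i$ in the definition of $\mathcal B_i$ gives

$$\sum_ip_i\,\mathcal B_i(\mu,x)\le\frac{\mathbb I(\mathcal E;U)}{x}+\mathbb I(\mathcal E;S\mid U).$$

Fix $\eta>0$. For each $x$, some proxy makes the right side less than $\Phi(x)/x+\eta$, and by continuity it does so on a neighborhood of $x$. Countably many of these neighborhoods cover $(0,\infty)$. Letting $\eta\to0$, we obtain

$$
\inf_{v\in\mathcal V}p\cdot v\le\mathbb E\left[\frac{\Phi(ZT)}{ZT}\right]\overset{(a)}{\le}\frac{\mathcal R(T)}T\overset{(b)}{\le}p\cdot c,
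$$

where $(a)$ is Theorem 7 and $(b)$ follows from the optimality of the posterior predictive.

Suppose that $c$ is not in the closure of $\mathcal V$. Since $\mathcal V$ is convex and closed upward, separation yields a nonzero $p\ge0$ with $\inf_{\mathcal V}p\cdot v>p\cdot c$. As $\mathcal V\subset\mathbb R^n_+$, the inequality persists after we add a small positive number to each entry of $p$ and normalize. This contradicts the previous display. ∎

## 8 Closing Remarks

The rate-distortion function determines sample complexity within an absolute constant at typical tolerances, and the upper bound of Jeon, Zhu, and Van Roy is the formula that does so. For any particular environment, including a deep network, a substantially better bound over a range of tolerances must therefore come from a better estimate of the rate-distortion function. The proxies that establish this need no access to the environment beyond a training set.

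Two questions remain open. The best constant in Theorem 9 lies between $e$ and $8$, and we have not identified it. Our construction also distills the exact posterior predictive, and we do not know whether synthetic data from a predictor trained by gradient descent obeys a comparable bound.
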